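# The Cost of Scalable Gradient Normalization: A Sharp Exponent for Deterministic, Gradient-Only Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a loss on $m\times n$ matrices, $m\le n$, that is $L$-smooth in the spectral norm and has initial gap $\Delta$. Gradient whitening finds an $\varepsilon$-stationary point in $O(\kappa)$ steps, where $\kappa=L\Delta/\varepsilon^2$, in every dimension. SinkGD (Scetbon et al., 2025) replaces whitening by cheap row and column normalizations. We determine the worst-case cost of this kind of replacement. An optimizer has *width $k$* if it processes groups of $k$ rows separately, with unlimited state and computation, and the groups share $kn$ bits per step. We prove that every deterministic optimizer of width $k$ that sees only gradients, supplied to any fixed inverse-polynomial precision, needs $n^{-\delta}(m/k)^{2/3}\kappa$ steps. This holds for every fixed $\delta>0$ and large $n$, provided $m/k\ge n^\delta$ and $n^\delta\le\kappa\le n^{2/3}$. A momentum method attains the exponent $2/3$, so it is sharp. For a fixed stateless normalization, the dimension factor rises to $m/k$, up to logarithms.

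## 1 Introduction

Optimizers such as Muon (Jordan et al., 2024) and SWAN (Ma et al., 2024) whiten a gradient matrix before taking a step. Whitening is steepest descent in the spectral norm, and its convergence rate in that geometry does not depend on the dimension. It also costs $O(m^2n)$ operations and makes every row interact with every other row.

Scetbon et al. (2025) showed experimentally that a much lighter operation can be enough. Their optimizer, SinkGD, alternates row and column normalizations, keeps no state, and costs $O(mn)$ per step. They propose looking for further normalization schemes. Could one of these retain the guarantee of whitening, perhaps with the help of optimizer states?

To answer for all schemes at once, we isolate the feature that makes SinkGD scalable: rows interact only through a short list of shared statistics. We limit the length of this list and allow the statistics to be computed in any way.

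**Contributions.**

- **A lower bound for optimizers with arbitrary state.**
  1. We construct a random gradient on which every update built from few shared bits is a poor descent direction (Lemma 3.1).
  2. Our main result is that deterministic, gradient-only optimizers of width $k$ need $n^{-\delta}(m/k)^{2/3}\kappa$ steps (Theorem 3.3). It assumes inverse-polynomial gradient precision, large $n$, $m/k\ge n^\delta$ and $n^\delta\le\kappa\le n^{2/3}$. In this range, the bound is sharp up to a factor $O(n^\delta\log n)$.
- **The additional cost of being stateless.**
  1. A fixed normalization of width $k\le m/2$, with any gradient-dependent step-sizes, needs $\Omega(m\kappa/(k\log^4m))$ steps once $n$ and $\kappa/\log^2m$ are large (Theorem 3.7).

| Deterministic, gradient-only method | Worst-case steps, in the ranges above |
|---|---|
| Whitening | at most $2\kappa$ |
| Best optimizer of width $k$, any state | $(m/k)^{2/3}\kappa$, up to $n^{o(1)}$ |
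| Fixed stateless rule of width $k$, such as SinkGD | at least $(m/k)\kappa$, up to logarithms |

### 1.1 Related Work

**Lower Bounds in Spectral Geometry.** The closest results concern particular update rules. Tao et al. (2026) separate Muon from SGD. Zhang & Lin (2026a) prove an $\Omega(m\kappa)$ bound for NorMuon, using a loss whose gradient is constant along the iterates. We use the same device for stateless rules. Hübler et al. (2026), Zhang & Lin (2026b) and Lai et al. (2026) obtain dimension-dependent bounds from noise or nonsmoothness. Those bounds also apply to whitening, so they do not measure what is lost by giving it up.

**Chains and Smooth Extension.** Our adversary is a resisting oracle (Nemirovski & Yudin, 1983). Gated chains for stationarity come from Carmon et al. (2020), and Zhang et al. (2026) chain whole hard blocks. We also use the extension method of Azagra & Mudarra (2021) and the rank reduction of Barvinok (1995) and Pataki (1998). The new ingredients are the random gradient and a multiscale chain that remains hard when the optimizer revisits old gradients.

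**Spectral Clipping.** Huang et al. (2026), Jiang et al. (2026) and Liu et al. (2026) control the large singular values of the update or the momentum. To certify sharpness, we analyze a method of this type in the style of Cutkosky et al. (2023). The contribution of this paper is the lower bound.

## 2 Background

### 2.1 From Whitening to SinkGD

Let $\mathcal F(L,\Delta)$ contain the differentiable $f:\mathbb R^{m\times n}\to\mathbb R$ such that
$$\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op},\qquad f(0)-\inf f\le\Delta ,$$
where $\|\cdot\|_*$ is the nuclear norm. A point $X$ is *$\varepsilon$-stationary* if $\|\nabla f(X)\|_*\le\varepsilon$.

For a compact SVD $g=U\Sigma V^\top$, write $\operatorname{polar}(g)=UV^\top$. Away from $\varepsilon$-stationary points, the whitened step $-(\varepsilon/L)\operatorname{polar}(\nabla f)$ lowers $f$ by at least $\varepsilon^2/2L$. Hence $2\kappa$ steps suffice. The corresponding bound for gradient descent is $2m\kappa$.

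SinkGD instead rescales the rows and the columns of the gradient, alternately, a few times. Once the column norms are announced, each row can perform these operations alone.

### 2.2 Optimizers of Width $k$

Split the rows into consecutive *shards* of $k$ rows, the last possibly shorter. A Borel map between matrices is *local* if each shard of its output depends only on the same shard of its inputs.

> **Algorithm 1: Optimizer of width $k$**
>
> Set $X_0=0$. For $t=0,1,\dots$:
> 1. Receive the gradient answer $g_t$ at the query $X_t$.
> 2. Broadcast $b_t\in\{0,1\}^{kn}$, an arbitrary function of the whole matrices $g_0,\dots,g_t$.
> 3. Compute $X_{t+1}$ from $g_0,\dots,g_t$ by a local map that may depend on $b_0,\dots,b_t$.

These optimizers are deterministic and do not see loss values. They may know $L$, $\Delta$ and $\varepsilon$.

Suppose shared numbers are stored in $w$-bit words. Then SinkGD with five Sinkhorn iterations has width $5w$. Adam, sign descent and row normalization have width $1$, and Adafactor has width $O(w)$. Rank-$r$ methods such as GaLore, or Apollo with a fixed seed, have width $O(rw)$. Whitening each group of $k$ rows separately has width $k$.

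## 3 The Cost of Limited Width

**Notations.** We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $|\cdot|_p$ for vector norms. The letters $c,C$ denote absolute positive constants.

### 3.1 A Gradient that Resists Normalization

Whitening produces a direction $Z$ with $\langle G,Z\rangle=\|G\|_*\|Z\|_{\rm op}$. Our first lemma shows how far local maps fall short, even when they are selected after seeing $G$.

**Lemma 3.1.** *Let $k\le m/2$. There is a random matrix $G$, with $1/4\le\|G\|_*\le C\log m$ with probability tending to one as $n\to\infty$, that has the following property. Fix at most $2^\beta$ tuples $(\varphi_1,\dots,\varphi_d)$ of local maps. With probability at least $1-e^{-n}$, for every tuple and every $Z\in\operatorname{span}\{\varphi_i(G)\}$,*
$$|\langle G,Z\rangle|\le C\log^2m\,\sqrt{\frac{\beta+d+kn}{mn}}\;\|Z\|_{\rm op}.$$

On such a span, $G$ can be replaced by a matrix that is small and has a short description.

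**Lemma 3.2.** *Suppose $|\langle G,Z\rangle|\le s\|Z\|_{\rm op}$ on the span of $Z_1,\dots,Z_d$. Then some $W$ satisfies $\langle W,Z_i\rangle=\langle G,Z_i\rangle$ for all $i$, $\|W\|_*\le s$, and $\operatorname{rank}W\le\sqrt{2d+2}$.*

We call $W$ an *interpolant* of $G$ on $Z_1,\dots,Z_d$.

### 3.2 On the Convergence of Optimizers with State

We can now state the main result.

**Theorem 3.3.** *Fix $\delta\in(0,1)$ and $a\ge1$, and let $n$ be sufficiently large in terms of them. Assume $m\le n$, $m/k\ge n^\delta$ and $n^\delta\le\kappa\le n^{2/3}$. For every deterministic, gradient-only optimizer of width $k$, there are $f\in\mathcal F(L,\Delta)$ and answers satisfying $\|g_t-\nabla f(X_t)\|_*\le n^{-a}\varepsilon$ such that*
$$\|\nabla f(X_t)\|_*\ge2\varepsilon\qquad\text{for all }\quad t<n^{-\delta}\Big(\frac mk\Big)^{2/3}\frac{L\Delta}{\varepsilon^2}.$$

For square matrices, matching whitening up to a factor $n^{o(1)}$ therefore requires width $n^{1-o(1)}$. The next result shows that the exponent cannot be raised.

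**Proposition 3.4.** *Let $k\le m$ and $\kappa\ge1$, and suppose the answers have error at most $\varepsilon/(28m^{1/3})$ in nuclear norm. Some optimizer of width $k$ reaches an $\varepsilon$-stationary point of every $f\in\mathcal F(L,\Delta)$ within $O((m/k)^{2/3}\kappa\log(2n\kappa))$ steps.*

**Remark 3.5.** Gradient errors serve only to stop the shards from communicating through the infinitely many digits of a real number. Suppose distinct iterates are at least $r=n^{-b}\varepsilon/L$ apart in Frobenius norm, for a fixed $b$, as with fixed-point weights. Then Theorem 3.3 holds with exact gradients. Run its proof with $L/2$, $\Delta/2$ and a large $a$, repeating the old answer at any repeated query. Then add to $f$ the functions $\langle g_t-\nabla f(X_t),X-X_t\rangle$, smoothly cut off on disjoint balls of radius $r/3$. This costs $O(mn^{b-a}L)$ in smoothness and a negligible amount in the gap.

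**Remark 3.6.** The theorem is asymptotic and concerns the worst case, so it is consistent with the empirical success of SinkGD. It does not cover fast transforms that mix all the rows.

### 3.3 Stateless Optimizers

A *stateless rule of width $k$* is a map $\varphi(g)=\varphi_{b(g)}(g)$, where $b(g)\in\{0,1\}^{kn}$ is arbitrary and each $\varphi_b$ is local. As in multi-normalized gradient descent, the update is $X_{t+1}=X_t-\eta_t\varphi(g_t)$.

**Theorem 3.7.** *Let $n$ be large, $k\le m/2$ and $\kappa\ge C\log^2m$. Take any stateless rule of width $k$, and any real step-sizes $\eta_t$ determined by $g_0,\dots,g_t$. There is $f\in\mathcal F(L,\Delta)$ on which, with exact gradients, none of the first $\lfloor c\,m\kappa/(k\log^4m)\rfloor$ iterates is $\varepsilon$-stationary.*

At constant width, no fixed normalization improves on the worst case of gradient descent by more than logarithms. State improves it by a factor of about $m^{1/3}$, and Theorem 3.3 shows that this is essentially all that state can do.

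## 4 A Multiscale Resisting Oracle

We outline the proof of Theorem 3.3, ignoring logarithms and taking $L=\varepsilon=1$. The full argument is in Appendix A.

**Where the Exponent Comes From.** Suppose the oracle returns the same random $G$ for $\tau$ steps. The optimizer broadcasts $\tau kn$ bits. On its queries, $G$ therefore agrees with an interpolant $W$ of nuclear norm $s=\sqrt{k\tau/m}$. The large part $G-W$ is orthogonal to all the queries and yields no progress. The slope $W$ can be confined to small neighborhoods of the $\tau$ queries by a function of size $s$ and curvature $\tau s$. Setting $\tau s=1$ gives $\tau=(m/k)^{1/3}$. The loss then falls by $1/\tau$ in $\tau$ steps, that is, by $(k/m)^{2/3}$ per step.

**On the Need for Several Scales.** After $\tau$ steps the oracle must switch to a fresh gradient. A switch that costs only $s$ in loss has curvature $1/s$ along the whitened direction. The optimizer cannot find that direction immediately, but it can return later with more bits.

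We therefore arrange time into nested blocks. When a block ends, we rewrite its loss in terms of interpolants and extend it off the queries at a coarser scale. This preserves all past answers and reduces the hidden curvature before the optimizer can reach it.

**Conclusion.** For deterministic, gradient-only optimizers, limited width costs a factor $(m/k)^{2/3}$ relative to whitening, up to $n^{o(1)}$ and in the stated range. Fixed stateless rules pay $m/k$, up to logarithms. Whether private randomness or access to loss values lowers the exponent $2/3$ remains open.

# Appendix

## A Proofs

Throughout, $\mu=\log n$.

### A.1 Proof of Lemma 3.1

Choose $m'=k2^r$ with $m/4<m'\le m/2$. Identify the first $2^r$ shards with the leaves of a complete binary tree. Give each node $v$ an independent standard Gaussian matrix $\gamma_v\in\mathbb R^{k\times n}$. Let $\Gamma^{(\ell)}$ have, in each of these shards, the matrix of its ancestor at depth $\ell$, and zeros in the other rows. Set
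$$G=\frac1{m'\sqrt n}\sum_{\ell=0}^r\Gamma^{(\ell)},\qquad\Gamma=\Gamma^{(r)}.$$

Let $\Gamma'$ be an independent copy of $\Gamma$. For large $n$, standard Gaussian and $\chi^2$ tail bounds give, with probability at least $1-n^{-5}$,
$$\|G\|_F\le\frac{C\log m}{\sqrt m},\quad\|\Gamma\|_{\rm op}\le3\sqrt n,\quad\Big|\frac{\langle G,\Gamma\rangle}{\sqrt n}-1\Big|+\frac{|\langle G,\Gamma'\rangle|}{\sqrt n}\le\frac{\mu^2}{\sqrt{mn}}.\tag{1}$$
These imply the bounds on $\|G\|_*$.

Let $Z_v$ be the sum of the shards of $Z$ below $v$. If there are $j$ such shards, then $\|Z_v\|_F^2\le kj\|Z\|_{\rm op}^2$. At any fixed depth, therefore,
$$\sum_v\|Z_v\|_F^2\le m\|Z\|_{\rm op}^2.\tag{2}$$
Writing $v^-$ for the parent of $v$, we also have
$$\langle\Gamma^{(\ell)}-\Gamma^{(\ell-1)},Z\rangle=\sum_{\operatorname{depth}(v)=\ell}\langle\gamma_v-\gamma_{v^-},Z_v\rangle.$$

Consider only the left children at depth $\ell$. Their parents are distinct. Condition on their sums $\gamma_v+\gamma_{v^-}$, and on the matrices of all nodes other than these children and their parents. This determines every shard of $G$ below these children. The differences $\gamma_v-\gamma_{v^-}$ still have independent $N(0,2)$ entries.

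Fix a tuple. By locality, as $Z$ ranges over its span, the vector $(Z_v)_{v\text{ left}}$ ranges over a now fixed subspace of dimension at most $d$. The projection of the differences onto this subspace has squared norm distributed as $2\chi^2_{d'}$, with $d'\le d$. This is at most $C(\beta+d+n)$, except with probability $2^{-\beta}e^{-2n}$.

The same argument applies to right children. Also, $\|\gamma_{\rm root}\|_F^2\le Ckn$ except with probability $e^{-2n}$. A union bound, Cauchy–Schwarz and (2) now give
$$|\langle\Gamma^{(\ell)},Z\rangle|\le C(\ell+1)\sqrt{m(\beta+d+kn)}\,\|Z\|_{\rm op}$$
for all tuples and all $\ell$, except with probability $(2r+1)e^{-2n}\le e^{-n}$. Summing over $\ell$ proves the lemma. ∎

### A.2 Proof of Lemma 3.2

Hahn–Banach gives a matrix with the first two properties. Choose one of least rank $r$, with compact SVD $U\Sigma V^\top$. If $r(r+1)/2>d+1$, some nonzero symmetric traceless $K$ satisfies $\langle UKV^\top,Z_i\rangle=0$ for all $i$. Increase $t$ from zero until $\Sigma+tK$ first becomes singular. Then $U(\Sigma+tK)V^\top$ has the same nuclear norm, the same inner products with the $Z_i$, and smaller rank. This is a contradiction. ∎

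### A.3 Smooth Building Blocks

We use three standard functions.

- The *ramp* is $\rho_\sigma(x)=\sigma\rho(x/\sigma)$. Here $\rho$ is smooth and odd, $0\le\rho'\le1$, $\rho'=1$ on $[-1,1]$, and $\rho'=0$ outside $(-2,2)$.
- The *step* $\chi:\mathbb R\to[0,1]$ is smooth, equals $0$ on $[-\frac12,\frac12]$, and equals $1$ outside $(-1,1)$.
- The *cutoff* $\theta:\mathbb R^d\to[0,1]$ equals $1$ for $|z|_\infty\le1$ and $0$ for $|z|_\infty\ge4$. It satisfies $|\nabla\theta|_1\le C$, and $\nabla\theta$ is $C\log(2d)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

For $\theta$, take a smooth function of $|z|_p^2$ with $p=\max(2,\log d)$. Here $|z|_\infty\le|z|_p\le e|z|_\infty$, and (Ball et al., 1994)
$$|x+h|_p^2+|x-h|_p^2-2|x|_p^2\le2(p-1)|h|_p^2.\tag{3}$$

For $y\in\mathbb R^{i-1}$, put $\chi_l=\chi(y_l)$ and $\chi_0=1$. Define the probability vector
$$q_j(y)=\chi_{j-1}\prod_{l=j}^{i-1}(1-\chi_l),\qquad1\le j\le i.$$

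**Lemma A.1.** *The first and second derivatives of $q:\ell_2\to\ell_1$ are bounded by an absolute constant.*

*Proof.* The vector $q$ is multilinear in the $\chi_l$. Its derivative in $\chi_j$ has $\ell_1$ norm at most $2\prod_{l>j}(1-\chi_l)$. For $j'<j$, the mixed derivative has norm at most $2\prod_{l>j',\,l\ne j}(1-\chi_l)$. We have $(\chi')^2\le C\chi$ and $\sum_j\chi_j\prod_{l>j}(1-\chi_l)\le1$. Cauchy–Schwarz therefore gives
$$\sum_j|\chi'(y_j)|\,|h_j|\prod_{l>j}(1-\chi_l)\le C|h|_2.$$
This bounds the first derivative. Applying it to the sum over $j'<j$, and then to the sum over $j$, bounds the mixed terms. The diagonal terms are at most $C\sum_j|h_jh_j'|$. ∎

The next lemma is an instance of the envelope method of Azagra & Mudarra (2021).

**Lemma A.2.** *Let $\alpha(\xi)$ be $K$-Lipschitz from $\ell_\infty$ to $\ell_1$. There is a $C^1$ function $E(\xi,z)$ with $E(\xi,0)=0$ and $\nabla E(\xi,0)=(0,\alpha(\xi))$, whose gradient is $CK\log(2d)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Here $d$ is the total number of variables.*

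*Proof.* Use the norm $|\cdot|=|\cdot|_p$ of (3). For $x=(\xi,z)$ and $v=(\xi',0)$, let $\lambda_v(x)=\langle\alpha(\xi'),z\rangle$. Since $|z|\le\min(|x-v|,|x-v'|)$,
$$|\lambda_v(x)-\lambda_{v'}(x)|\le K|v-v'||z|\le K|x-v|^2+K|x-v'|^2.$$
Thus each function $\lambda_v-K|\cdot-v|^2$ lies below $E_+=\inf_v(\lambda_v+K|\cdot-v|^2)$.

Write $\delta_h^2P(x)=P(x+h)+P(x-h)-2P(x)$ and $K'=2pK$. By (3), $\delta_h^2E_+\le K'|h|^2$. Let $E$ be the supremum of all $P\le E_+$ such that $\delta_h^2P\ge-K'|h|^2$ for all $h$. This class contains each $\lambda_v-K|\cdot-v|^2$, and it contains $E$ itself.

For fixed $h$, the function $\frac12(E(\cdot+h)+E(\cdot-h)-K'|h|^2)$ also belongs to the class, so it is at most $E$. Hence
$$|\delta_h^2E|\le K'|h|^2,\qquad|E-\lambda_v|\le K|\cdot-v|^2.$$
The function $E+K'|\cdot|_2^2/2$ is midpoint convex and locally bounded, so $E$ is continuous. By mollification and polarization, the first inequality makes $\nabla E$ $2K'$-Lipschitz from $\ell_p$ to its dual. The second gives the value and the gradient at $z=0$. ∎

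### A.4 Proof of Theorem 3.3

We build a loss at unit scale and rescale it at the end. The notation $\lesssim$ hides powers of $\mu$. These powers, and the constants in $O(\cdot)$, depend only on $\delta$ and $a$.

**Parameters.** Set
$$J=\lceil5/\delta\rceil,\quad\tau=\lceil(m/k)^{1/3}\rceil,\quad N=\lceil\tau^{1/J}\rceil,\quad M=\lfloor\kappa/N^6\rfloor.$$
Then $N$ dominates every fixed power of $\mu$. Moreover, $\tau\le N^J=O(\tau)$, $N^6\le n^{\delta/2}$ and $M\tau=O(n)$.

A *block* of level $0$ consists of $\tau$ consecutive queries. For $1\le\ell\le J$, a block of level $\ell$ consists of $N$ consecutive blocks of level $\ell-1$, called its children. The whole run is one block of level $J+1$ with $M$ children. It has
$$T=M\tau N^J\ge n^{-\delta}(m/k)^{2/3}\kappa$$
queries, and $T=O(n\tau)=o(mn)$. Define the scales
$$s_\ell=\mu^3N^{\ell/2}/\tau\quad(0\le\ell\le J),\qquad s_{J+1}=N^{-2},$$
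$$D_\ell=\mu^{c_\ell}N^{\ell+2}s_0,\qquad S_{\ell+1}=\mu D_\ell\qquad(0\le\ell\le J).$$
The constants $c_\ell\ge0$ are chosen successively in Steps 3 and 4. The scales $s_\ell$ increase, $D_\ell\ge Ns_{\ell+1}$, and $N^2\le D_J\lesssim N^2$.

**Variables.** We work with functions of formal variables. Each variable has an associated matrix. Substituting the inner product of that matrix with $X$ gives a function of $X$.

- A *soft* variable $\xi$ has a matrix of nuclear norm at most $1$.
- A *hard* variable $z$ has a matrix $G-W$. Here $G$ is its own independent copy of the matrix in Lemma 3.1, and $W$ is an interpolant. The top-level links in Step 1 are the only exception.

A *level-$\ell$ interpolant* is one given by Lemma 3.2 with $s=s_\ell$, for $\ell\le J$. We request one only when the first use of $G$ and the queries concerned lie in a common block of level $\ell$. Its rank is then $O(\sqrt{\tau N^J})=O(\tau)$. If none exists, the construction stops. Step 5 shows that, with high probability, this never happens. All choices follow fixed measurable rules.

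Call $\Phi(\xi,z)$ *$s$-tame* if $|\nabla_\xi\Phi|_1\lesssim Ns$, $|\nabla_z\Phi|_1\lesssim N$, and
$$|\nabla\Phi(\xi,z)-\nabla\Phi(\xi',z')|_1\lesssim N\big(|\xi-\xi'|_\infty+|z-z'|_\infty/s\big).$$

When a block of level $\ell\le J$ ends, we *close* it. This produces a pair $(F,H)$ of functions of soft variables and of the hard variables created inside the block. The pair will satisfy:

- **(P1)** These hard variables vanish at every query of the block.
- **(P2)** $F$ and $H$ are $s_{\ell+1}$-tame and bounded in absolute value by $D_\ell$.
- **(P3)** $|\nabla_z(F+H)|_\infty\ge1-o(1)$ for all $\xi$ and all $|z|_\infty\le4\mu s_{\ell+1}$.

**Step 1: Joining children.** Consider an open block of level $\ell\ge1$, and write $s=s_\ell$ and $S=S_\ell$. Let child $j$ have the pair $(F_j,H_j)$ and hard variables $z^j$. Between children $j$ and $j+1$ we create a hard variable $y_j$, called a *link*. It vanishes at all queries made so far in the block.

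For $\ell\le J$, its matrix is a fresh $G$ minus a level-$\ell$ interpolant on those queries.

For $\ell=J+1$, its matrix $B_j$ is supported on the last $m-m'$ rows. It is orthogonal to all earlier queries and all earlier $B_i$, and satisfies
$$\|B_j\|_F=m^{-1/2},\qquad\|B_j\|_{\rm op}\le12/m.\tag{4}$$
Such a matrix exists. The admissible subspace has dimension at least $mn/4$, so a standard Gaussian in it has Frobenius norm at least $\sqrt{mn}/3$ with high probability. Its expected spectral norm is at most $2\sqrt n$ by Jensen's inequality. Markov's inequality and normalization give (4).

Once $i$ children have begun, the pair of the block is
$$F=\sum_{j<i}(\rho_S-\rho_s)(y_j)+\sum_{j\le i}q_j(y/S)\bar F_j,\qquad H=\sum_{j\le i}q_j(2y/S)H_j,\tag{5}$$
where $\bar F_i=F_i$ and, for $j<i$,
$$\bar F_j=F_j+\big(1-\theta(z^j/\mu s)\big)\rho_s(y_j).$$
The *current loss* is $F+H$ for the top block, computed recursively by (5). We record three properties.

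*(a) Past queries are unaffected.* The link $y_i$ vanishes at all earlier queries of the block. Near them, $(\rho_S-\rho_s)(y_i)=0$, child $i+1$ has zero weight in both sums, and the other weights are unchanged. The new term in $q_i\bar F_i$ also vanishes near them. For queries of child $i$ this follows from (P1), and for earlier ones from $y_{i-1}=0$.

So adding a link changes nothing near the past queries of the block. By induction over ancestors, the current loss is also independent of an open block near every query made before that block began.

*(b) Critical points are excluded.* Suppose all $i$ children are closed. We claim that
$$|\nabla_z(F+H)|_\infty\ge1-o(1)\quad\text{whenever }|z^i|_\infty\le4\mu s\text{ or }y_{i-1}=0,\tag{6}$$
where $z$ includes the links.

If $2s\le|y_j|\le S$ for some $j$, Lemma A.1 gives $\partial_{y_j}(F+H)=1+O(D_{\ell-1}/S)=1-o(1)$.

Otherwise each link satisfies $|y_j|<2s$ or $|y_j|>S$. Both weight vectors are then locally constant and select the same child $j$. If $j=i$, then $y_{i-1}\ne0$, so $|z^i|_\infty\le4\mu s$ and (P3) applies. If $j<i$, then $|y_j|<2s$ and
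$$\partial_{y_j}(F+H)=1-\theta(z^j/\mu s)\,\rho_s'(y_j).$$
This equals $1$ when $|z^j|_\infty\ge4\mu s$. In the remaining case (P3) applies to child $j$, and the extra term in $\bar F_j$ changes its $z^j$-gradient by $O(1/\mu)$. This proves (6).

*(c) Tameness is preserved.* Suppose $\ell\le J$ and all children are closed. We claim that $F$ and $H$ are $s$-tame, and that $|F|,|H|\lesssim ND_{\ell-1}$.

Each $\bar F_j$ is $s$-tame, and the weights sum to one. The bounds on values and gradients follow from Lemma A.1. For the Lipschitz bound, take two points with $|\xi-\xi'|_\infty+|z-z'|_\infty/s=d$, so that $|y-y'|_2\le\sqrt Nsd$. The change in $\sum_j(q_j\nabla\bar F_j+\bar F_j\nabla q_j)$ splits into the changes of $\nabla\bar F_j$, $q_j$, $\bar F_j$ and $\nabla q_j$. Up to powers of $\mu$, their $\ell_1$ contributions are respectively
$$Nd,\qquad\frac{\sqrt Nsd}{S}\,N,\qquad Nsd\,\frac{\sqrt N}{S},\qquad D_{\ell-1}\frac{Nsd}{S^2}.$$
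Each is $\lesssim Nd$, because $S\ge D_{\ell-1}\ge Ns$. The ramps contribute $O(Nd)$. The same calculation applies to $H$.

**Step 2: Answering a query.** Each level-$0$ block starts with a fresh $G$. In terms of its undetermined pair $(F,H)$, the current loss is
$$\Phi_0+QF+\tilde QH,\qquad Q=\prod\chi(y/S_\ell),\quad\tilde Q=\prod\chi(2y/S_\ell).\tag{7}$$
The products run over the latest link $y$ of each open ancestor that has a link, and $\ell$ is the level of that ancestor. Note that $\tilde Q\equiv1$ near any point where $Q>0$.

The *ideal answer* at $X_t$ is
$$\nabla\Phi_0(X_t)+Q(X_t)\,G.\tag{8}$$
It is a linear combination of the matrices $G$, $B_j$ and the interpolants created so far. There are $O(MN^J)=O(n)$ of these, and the coefficients have size $n^{O(1)}$. We round the coefficients, and the SVD factors of each interpolant, to $O(\log n)$ bits per number. We return the resulting matrix, which is within $n^{-a-2}$ of (8) in nuclear norm.

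**Step 3: Closing a block of level $0$.** Take a level-$0$ interpolant $W$ of $G$ on the $\tau$ queries. Let $z$ be the hard variable with matrix $G-W$, and set $F=\rho_{4\mu s_1}(z)$. At these queries, $\Phi_0+QF$ has gradient (8) minus $Q(X_t)W$. We construct $H$ to supply the missing term.

Let $u$ be the soft variable with matrix $W/s_0$. Next we express $Q$, at these queries, through soft variables.

Consider a link $y$ in (7) of level $\ell\le J$, with matrix $G_y-W_y$. Take a level-$\ell$ interpolant $W_y'$ of $G_y$ on the $\tau$ queries. At those queries $y=2s_\ell\omega$, where $\omega$ is the soft variable with matrix $(W_y'-W_y)/2s_\ell$. For a top-level link, use a soft variable with the same matrix $B_j$.

These substitutions turn $Q$ into a function $v\in[0,1]$ of soft variables that agrees with $Q$ at the $\tau$ queries. Its first two derivatives are $O(1)$, because $S_\ell\ge s_\ell$ and $S_{J+1}\ge1$.

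Put $x_j=v$ for even $j$ and $x_j=u$ for odd $j$. Let $P_j$ be the set of values of $x_j$ at the queries. Define $h_0(x)=x$ and, for $j\ge1$,
$$h_j(0)=0,\qquad h_j'(x)=\big(1-2^j\tau\operatorname{dist}(x,P_j)\big)_+.$$
Then $|h_j(x_j)|\le2^{-j}$, $|h_j'|\le1$, and $h_j'$ is $2^j\tau$-Lipschitz. With $p=\lceil(a+3)\log_2n\rceil$, set
$$H=s_0\sum_{j=0}^{p-1}(-1)^jh_j(x_j)\,h_{j+1}(x_{j+1}).$$
Each product has value and gradient $O(1)$, and its gradient is $O(\tau)$-Lipschitz. Since $\tau s_0=\mu^3$, property (P2) holds for a suitable $c_0$. Properties (P1) and (P3) are immediate.

At a query, every $h_j'(x_j)$ equals $1$. Since $x_{j+2}=x_j$, the gradient in $X$ telescopes:
$$\nabla H=s_0\big(v\nabla u-(-1)^ph_p(x_p)\nabla x_{p+1}\big)=Q(X_t)W+O(2^{-p}).$$
If $Q(X_t)>0$, then $\tilde Q\equiv1$ nearby. If $Q(X_t)=0$, every factor of even index vanishes, so $H(X_t)=0$. In both cases $\nabla(\tilde QH)(X_t)=Q(X_t)W+O(2^{-p})$. Thus the gradient of (7) is within $n^{-a-1}$ of each answer given in this block.

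**Step 4: Closing a block of level $1\le\ell\le J$.** Write $s=s_\ell$ and $s^+=s_{\ell+1}$. For each hard variable of the block, with matrix $G-W$, take a level-$\ell$ interpolant $W'$ on all the queries of the block. Change its matrix to $G-W'$. This gives (P1).

Also introduce a soft variable $\omega$ with matrix $(W'-W)/2s$. The old variable equals $z+2s\omega$, where $z$ is the new one. Define $\pi(\omega)$ coordinatewise: it is $\rho_s(2s\omega)$ for variables of the last child, and $2s\omega$ for all others.

For $\Phi\in\{F,H\}$ from (5), put
$$A(\xi,\omega)=\Phi(\xi,\pi(\omega)),\qquad\alpha(\xi,\omega)=\nabla_z\Phi(\xi,\pi(\omega)).$$
By (c), $|\nabla A|_1\lesssim Ns$ and $|\alpha|_1\lesssim N$. Both $\nabla A$ and $\alpha$ have Lipschitz constant $\lesssim N$. Take $E$ from Lemma A.2 for this $\alpha$, and replace $\Phi$ by
$$\Phi^+=A(\xi,\omega)+\theta\big(z/(4\mu s^+)\big)\,E(\xi,\omega,z).$$

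*Past answers are preserved.* At a query of the block, $z=0$. At queries of the last child, the old variables of that child vanish, so $\pi(\omega)=2s\omega$ nearby. Near the earlier queries, $\Phi$ does not depend on those variables at all. In either case $\Phi^+$ and $\Phi$ have the same value. Their gradients in $X$ also agree, because each old hard variable now contributes its partial derivative times
$$(W'-W)+(G-W')=G-W.$$
Open ancestors depend on this block only through its pair. Together with (a), this shows that the current loss keeps its gradient at every past query.

*Property (P2).* On the support of the cutoff, $|z|_\infty\le16\mu s^+$. There, Lemma A.2 gives
$$|E|\lesssim Ns^+,\qquad|\nabla_{\xi,\omega}E|_1\lesssim Ns^+,\qquad|\nabla_zE-\alpha|_1\lesssim Ns^+.\tag{9}$$
The cutoff has gradient $\lesssim1/s^+$, with Lipschitz constant $\lesssim1/(s^+)^2$. By the product rule, $\Phi^+$ is $s^+$-tame. Moreover $|\Phi^+|\lesssim ND_{\ell-1}+Ns^+$, which gives $|\Phi^+|\le D_\ell$ once $c_\ell$ is large enough.

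*Property (P3).* The coordinates of $\pi(\omega)$ that belong to the last child have size at most $2s$. Hence (6) applies at $(\xi,\pi(\omega))$ for every $\xi$ and $\omega$. For $|z|_\infty\le4\mu s^+$, the cutoff equals $1$. The last bound in (9) is $o(1)$, because $s^+\le N^{-2}$. This proves (P3).

**Step 5: The interpolants exist.** Fix one of the random matrices $G$, and a block of level $\ell\le J$ containing its first use. Condition on all the other random matrices. Everything before the block is then fixed.

The *transcript* of the block lists the broadcasts, the rounded coefficients of the answers, and the rounded interpolants created in the block. There are $\tau N^\ell$ steps and $O(N^\ell)$ interpolants, each of rank $O(\tau)$. So the transcript, or any prefix of it, is described by
$$\beta=O(\tau N^\ell kn\log n)$$
bits.

For each fixed value of the transcript, every answer is a fixed multiple of $G$ plus a fixed matrix. Every query is therefore a local function of $G$. Apply Lemma 3.1 to the resulting tuples, with $d=\tau N^\ell$. Except with probability $e^{-n}$, every $Z$ in the span of the queries made so far in the block satisfies
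$$|\langle G,Z\rangle|\le O\Big(\mu^{5/2}\sqrt{\tau N^\ell k/m}\Big)\|Z\|_{\rm op}\le s_\ell\|Z\|_{\rm op}.$$
Lemma 3.2 then provides each requested interpolant.

There are $O(n)$ choices of $G$ and $\ell$, and $O(n^2)$ pairs of random matrices. We can therefore fix an outcome for which the construction never stops and (1) holds for all pairs.

**Step 6: The final loss.** Let $f_0$ be the current loss after all $M$ children of the top block are closed. By Steps 1, 3 and 4, every answer is within $n^{-a-1}$ of $\nabla f_0(X_t)$.

*Gap and smoothness.* By (5), $|f_0|\lesssim MN^2$. All variable matrices have nuclear norm $\lesssim1$. As functions of $X$, the top-level pieces $\bar F_j$ and $H_j$ therefore have size $\lesssim N^2$, gradient $\lesssim N$ in nuclear norm, and smoothness constant $\lesssim N/s_{J+1}=N^3$.

By (4) and orthogonality, the map from $X$ to the top-level links is $1$-Lipschitz from the spectral norm to $\ell_2$. The sum of ramps thus has smoothness constant $O(N^2)$. Lemma A.1 controls the weights independently of $M$. Consequently $f_0\in\mathcal F(L_0,\Delta_0)$, where
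$$L_0\lesssim N^3,\qquad\Delta_0\lesssim MN^2$$
are bounds that do not depend on the optimizer.

*Large gradients.* At every query, the gradient has the form
$$\nabla f_0(X_t)=\sum_j\lambda_jB_j+\sum_i\nu_iG_i+R,\qquad|\nu|_1\lesssim N,$$
where $(\lambda,\nu)$ is the gradient in the hard variables. The remainder $R$ collects the interpolants and soft variables, so $\|R\|_*\lesssim Ns_{J+1}$ and hence $\|R\|_*=o(1)$.

Each query either belongs to the last child, whose hard variables vanish there, or makes the last link vanish. By (6), $\max(|\lambda|_\infty,|\nu|_\infty)\ge1-o(1)$.

The $B_j$ and the $G_i$ occupy disjoint rows. Test the gradient against $mB_j/12$ or $\Gamma_i/(3\sqrt n)$, both of spectral norm at most one. By (4) and (1), $\|\nabla f_0(X_t)\|_*\ge1/13$.

*Rescaling.* Put $\sigma=26\varepsilon L_0/L$ and $f(X)=26\varepsilon\sigma f_0(X/\sigma)$. Rescaling queries and answers by fixed constants preserves width, so we may run the construction against the rescaled optimizer.

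The loss $f$ is $L$-smooth. Its gradient has nuclear norm at least $2\varepsilon$ at all $T$ queries, and the answers have error at most $n^{-a}\varepsilon$. Its gap is at most
$$676\,L_0\Delta_0\,\varepsilon^2/L\le MN^6\varepsilon^2/L\le\Delta.\qquad∎$$

### A.5 Proof of Theorem 3.7

Apply Lemma 3.1 to the $2^{kn}$ local maps $G\mapsto\varphi_b(8\varepsilon G)$. This gives $g=8\varepsilon G$ with $2\varepsilon\le\|g\|_*\le C\varepsilon\log m$ and
$$|\langle g,\varphi(g)\rangle|\le\gamma\|\varphi(g)\|_{\rm op},\qquad\gamma=\min\big\{\|g\|_*,\;C\varepsilon\log^2m\sqrt{k/m}\big\}.$$
Answer $g$ for $T=\lfloor L\Delta/(4\gamma^2)\rfloor$ steps. All queries are then multiples of $\varphi(g)$. Lemma 3.2 gives an interpolant $W$ on them with $\|W\|_*\le\gamma$.

Let $P=\{\langle W,X_t\rangle:t<T\}$ and define
$$f(X)=h(\langle W,X\rangle)+\tilde h(\langle g-W,X\rangle),$$
$$h'(x)=\Big(1-\frac{L\operatorname{dist}(x,P)}{2\gamma^2}\Big)_+,\qquad\tilde h'(x)=\Big(1-\frac{L|x|}{8\|g\|_*^2}\Big)_+.$$
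Each summand is $L/2$-smooth, and $\nabla f(X_t)=g$ for all $t<T$. The oscillation of $f$ is at most $2T\gamma^2/L+8\|g\|_*^2/L\le\Delta$. ∎

## B On the Sharpness of the Exponent

We prove Proposition 3.4. Set
$$h=\lfloor(m/k)^{1/3}\rfloor,\qquad R=\frac{\varepsilon}{50Lh},\qquad u=\frac R{2h},\qquad\eta=\frac m{50Lh^3}.$$

**The method.** Keep a buffer $V$, reset to zero at the start of each epoch of $h$ steps. At step $t$, form $Y=V_{t-1}-\eta g_t$. Let $r_t$ be the number of singular values of $Y$ above $2R$. Lower each of these to $R$, by subtracting a matrix $K$ of rank $r_t$.

Broadcast rounded factors of $K$. They define $\tilde K$ with $\|\tilde K-K\|_*\le R/100$, and $\tilde K=0$ if $r_t=0$. Set $V_t=Y-\tilde K$ and $X_{t+1}=X_t+V_t$. Given the broadcast, these updates are local.

**One step.** We have $\|V_t\|_{\rm op}\le3R$. If $\|U\|_{\rm op}\le R/2$, then $\langle K,Y-K-U\rangle\ge R\|K\|_*/2$, and $\|K\|_*\ge r_tR$. After rounding, $\langle\tilde K,V_t-U\rangle\ge r_tR^2/4$. Since $\eta g_t=V_{t-1}-V_t-\tilde K$,
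$$\eta\langle g_t,V_t-U\rangle\le\tfrac12\|V_{t-1}-U\|_F^2-\tfrac12\|V_t-U\|_F^2-r_tR^2/4.$$

**One epoch.** For an epoch starting at $t_0$, take $U=-u\operatorname{polar}(\nabla f(X_{t_0}))$, so that $\|U\|_F^2\le mu^2$. During the epoch the gradient moves by at most $3hLR$ in nuclear norm. Let $\zeta$ bound the error of the answers. Summing the last inequality and using smoothness gives
$$f(X_{t_0+h})-f(X_{t_0})\le-hu\|\nabla f(X_{t_0})\|_*-\frac{R^2}{4\eta}\sum_tr_t+hu\Big[\frac{mu}{2\eta h}+\frac{9LR^2}{2u}+3hLR+7h\zeta\Big].$$
The bracket is at most $3\varepsilon/4$.

**The whole run.** Let $T$ be the least multiple of $h$ with $T\ge400h^2\kappa$, so that $\Delta\le uT\varepsilon/4$. Summing over epochs,
$$\frac hT\sum_{t_0}\|\nabla f(X_{t_0})\|_*+\frac{R^2}{4\eta uT}\sum_{t<T}r_t\le\varepsilon.$$
Hence some epoch starts at an $\varepsilon$-stationary point, and $\sum_tr_t\le2mT/h^3\le16kT$.

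Finally, $\|g_t\|_*\le\sqrt{2L\Delta}+3LRT+\varepsilon$, so $O(\log(2n\kappa))$ bits per broadcast number suffice. Send the messages $kn$ bits at a time, keeping $X$ fixed while a message is in transit. The resulting optimizer has width $k$ and takes $O(T\log(2n\kappa))$ steps. ∎
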